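# The Cost of Approximate Depth Reduction in Probabilistic Circuits

Claude

*Autonomous unpublished manuscript*

## Abstract

A structured probabilistic circuit (PC) with $n$ variables and hidden state size $h$ can be restructured to logarithmic depth at size $O(nh^3)$. We ask how much of this cost can be avoided if the new circuit may make errors. Consider a hidden Markov model given as a PC with at most $w$ edges per variable. We approximate it by a smooth and decomposable PC of product depth $d$ and size $nw^{\alpha}$, for a fixed non-integer $\alpha>0$. For large $w$, depth not too large relative to $w$, and long enough sequences, we determine the worst-case KL error per variable up to a constant factor. It is $\log w$ divided by $1,\ d,\ d^2,\ 2^d,\ 3^d,\dots$ for $\lfloor\alpha\rfloor=0,1,2,3,4,\dots$ respectively. For binary variables, $\log w$ is replaced by $1$. The lower bounds do not require the approximating PC to be structured. They also show that for $n\ge\log^3h$ the bound $O(nh^3)$ is optimal up to factors polylogarithmic in $n$ and $h$, even at constant total variation error. For $\alpha<2$, the lower bounds extend to structured circuits with negative weights.

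## 1 INTRODUCTION

Probabilistic circuits (PCs) are generative models that support exact marginalization. The cost of inference depends on two quantities: the size of the circuit determines the work, and its depth determines the number of sequential steps. A hidden Markov model (HMM) is a small circuit, but its depth grows linearly with the length of the sequence.

Zhang et al. (2025) showed that a structured PC with $n$ variables and hidden state size $h$ can be *restructured* to depth $O(\log n)$ and size $O(nh^3)$, and proposed this as a way to speed up inference. For large $h$, the cubic cost is a serious obstacle. Their construction is exact and returns a structured circuit, so one may hope to do better by relaxing both requirements. For a learned model, a small loss in log-likelihood per variable would often be acceptable.

In this work, we study *approximate depth reduction*: given budgets for size and depth, how much likelihood must be lost? Table 1 gives the answer for HMMs. The error is a step function of the size exponent. For example, raising the budget from $nw^{2.01}$ to $nw^{2.99}$ improves the worst-case error by only a constant factor. Raising it to $nw^{3.01}$ makes the error exponentially small in the depth.

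| Size $nw^\alpha$ | $0<\alpha<1$ | $1<\alpha<2$ | $2<\alpha<3$ | $j<\alpha<j+1$, $j\ge3$ |
|---|---|---|---|---|
| Finite domains | $\log w$ | $(\log w)/d$ | $(\log w)/d^2$ | $(\log w)/(j-1)^d$ |
| Binary variables | $1$ | $1/d$ | $1/d^2$ | $1/(j-1)^d$ |

*Table 1: Optimal worst-case KL error per variable at product depth $d$, for HMMs with $w$ edges per variable, up to constants depending on $\alpha$. The bounds assume that $w$ and $n$ are large and that the denominator is at most a small power of $w$ (Theorem 5.1).*

The lower bounds are the main difficulty. A circuit within these error rates can put almost all of its mass outside the support of the model, so arguments about exact representation do not apply. It can also share nodes between distant parts of the sequence, and decompose the variables differently in every mixture component.

Our contributions are: (1) constructions that attain the rates in Table 1, and attain the first three finite-domain rates on every vtree (Section 3); (2) a direct product theorem, which shows that the overlap between a certain HMM and any small, shallow PC decays exponentially in the sequence length (Section 4); (3) the resulting tight trade-off, and the near-optimality of cubic depth reduction under approximation (Sections 5.1 and 5.2); and (4) an extension of the first two lower bounds to structured circuits with negative weights (Section 5.3).

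## 2 PROBABILISTIC CIRCUITS

**Notation.** Sets of variables are written in boldface. Domains are finite and logarithms are in base 2. We write $H$ for entropy and $I$ for mutual information. The *overlap* of two distributions is $\mathrm{ov}(p,q)=\sum_{\mathbf x}\min\{p(\mathbf x),q(\mathbf x)\}=1-\mathrm{TV}(p,q)$. Bretagnolle and Huber (1979) showed that

$$\mathrm{ov}(p,q)\ge 2^{-\mathrm{KL}(p\|q)-1}.\tag{1}$$

**Definition 2.1 (PC).** A PC is a rooted DAG whose leaves are univariate distributions. A sum node takes a convex combination of children with the same scope. A product node multiplies two or more children with disjoint scopes. The *size* is the number of edges. The *product depth* is the largest number of product nodes on a path.

Thus all our PCs are smooth and decomposable. Fan-in is unbounded and sum layers may be stacked. Since product depth is at most ordinary depth, our lower bounds hold for both. In constructions we allow arbitrary nonnegative weights, which can be normalized locally without enlarging the circuit (Peharz et al., 2015).

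**Definition 2.2 (Source).** A *source* is a structured PC in the sense of Zhang et al. (2025): sums and binary products alternate, and products decompose according to a binary vtree. Let $\mathbf X_v$ be the variables below a vtree node $v$. The *hidden state size* $h$ is the largest number of product nodes with a common scope. The *width* $w$ is the largest number of edges leaving the nodes of a common scope. A source is an *HMM* if its vtree is right-linear.

A source has size at most $nw$, and $h\le w$. We use two results of Zhang et al. (2025, Sections 3.1 and 5). First, a source is the marginal of a Bayesian network on its vtree, with a latent variable of at most $h$ values at each inner node. Second, it has an equivalent PC of depth $O(\log n)$ and size $O(nh^3)$.

**Definition 2.3 (Induced Tree).** An induced tree of a PC starts at the root, keeps one child of each sum node it reaches, and keeps all children of each product node it reaches.

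Every PC is a mixture $\sum_T\lambda_T\rho_T$ over its induced trees, where $\lambda_T$ is the product of the weights of $T$ and $\rho_T$ is the product of its leaves (Zhao et al., 2016). Each product node $t$ defines a partition $\pi_t$ of the variables. Its *cells* are the scopes of the children of $t$ and the complement of the scope of $t$.

The denominators in Table 1 are denoted by

$$F_0(d)=1,\qquad F_1(d)=d,\qquad F_2(d)=d^2,\qquad F_j(d)=(j-1)^d\quad(j\ge3).$$

## 3 APPROXIMATE DEPTH REDUCTION

Our constructions cut the source into pieces, represent the marginal of each piece exactly, and multiply these marginals.

**Lemma 3.1.** Delete $c$ edges from the vtree of a source $p$. Let $q$ be the product of the marginals of $p$ on the resulting pieces. Then $\mathrm{KL}(p\|q)\le c\log w$.

*Proof.* Order the pieces by the depth of their top nodes, and let $\mathbf Y_0,\dots,\mathbf Y_c$ be their variables. Then $\mathrm{KL}(p\|q)=\sum_{a\ge1}I(\mathbf Y_a;\mathbf Y_{<a})$. If piece $a$ has top node $v$, then $\mathbf Y_a\subseteq\mathbf X_v$ and $\mathbf Y_{<a}$ is disjoint from $\mathbf X_v$. The two sets are independent given the latent variable at the parent of $v$, so each term is at most $\log w$. ∎

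It remains to make the pieces as large as the budgets allow.

**Proposition 3.2.** Fix an integer $j\ge0$ and $\delta>0$. Let $p$ be a source of width at most $w$, with $w$ sufficiently large, and let $d\ge1$. There is a PC $q$ of product depth at most $d$ with the following guarantees.

- **(a)** If $p$ is an HMM, then $q$ has size $O(nw^j)$ and $\mathrm{KL}(p\|q)=O(n\log w/F_j(d))$.
- **(b)** If $p$ is an HMM over binary variables, then $q$ has size $O(nw^{j+\delta/2})$ and $\mathrm{KL}(p\|q)=O(n/F_j(d))$.
- **(c)** For any vtree, the bounds in (a) hold when $j\le2$. Size $O(nw^3)$ gives $\mathrm{KL}(p\|q)=O(n2^{-c_0d}\log w)$ for an absolute constant $c_0>0$.

*Proof.* The product of the univariate marginals has error at most $n\log w$, and at most $n$ for binary variables. This settles $j=0$ and bounded $d$.

(a) An HMM computes a product $A_1(x_1)\cdots A_n(x_n)$ of matrices with at most $w$ rows and columns. Its $i$th layer computes $u\mapsto A_i(x_i)u$ with at most $w$ edges and product depth one. The marginal of an interval of $L$ variables is the product of its matrices, multiplied by a constant vector on each side. We compute it as follows.

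- For $j=1$, apply the layers in order. This takes size $O(Lw)$ and product depth at most $L$.
- For $j=2$, form runs of $\lceil\sqrt L\rceil$ layers. Compute the matrices of all runs in parallel, by applying each run to every unit vector. Then apply these matrices in order. This takes size $O(Lw^2)$ and product depth at most $2\lceil\sqrt L\rceil$.
- For $j\ge3$, use a balanced tree that multiplies $j-1$ matrices at a time. Each multiplication uses one layer of at most $w^j$ product nodes. This takes size $O(Lw^j)$ and product depth $\lceil\log_{j-1}L\rceil$.

In each case, product depth $d-2$ allows $L=\Omega(F_j(d))$. One more product node joins the intervals, and Lemma 3.1 applies with $c\le n/L$.

(b) Group the variables into words $y$ of $g=\lfloor(\delta/2)\log w\rfloor$ bits. The matrix of a word satisfies
$$A(y)u=\sum_{z\in\{0,1\}^g}\mathbf 1[y=z]\,A(z)u.$$
Each constant matrix $A(z)$ can be applied using $O(gw)$ sum edges and no products. Now apply (a) to the words. The matrix dimensions are unchanged, the size bound grows by a factor $O(2^g)$, and the indicators add one to the product depth. There are at most $n/(gL)$ cuts, each costing at most $\log w$.

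Part (c) is proved in Appendix A.1. ∎

The circuits in (a) and (c) have ordinary depth $O(d)$. Those in (b) use stacked sum layers, and their ordinary depth may be larger.

## 4 LOWER BOUNDS

The lower bound has three steps: (1) we construct an HMM whose states are costly to separate; (2) we show that small mixtures separating many states have little overlap with this HMM; (3) we show that every small, shallow PC is such a mixture.

### 4.1 A Sliding-Window HMM

Fix integers $b,r\ge1$, and put $k=br$ and $h=2^{b(r+1)}$. We use an injective code that maps $\{0,1\}^{b(r+1)}$ to words of length $\ell$ and has the following property:

> The values at any set of at least $\ell/8$ positions are consistent with at most 16 codewords.

For general domains, take $\ell=1$ and the identity code. For binary variables, take $\ell=18\log h$ and choose the codewords at random. Seventeen given codewords agree on some $\lceil\ell/8\rceil$ positions with probability at most $2^\ell2^{-2\ell}=h^{-18}$. Two given codewords coincide with probability $h^{-18}$. A union bound shows that a suitable code exists.

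Let $U_1,\dots,U_{M+r}$ be independent and uniform in $\{0,1\}^b$, where $M=\lfloor n/\ell\rfloor$. The distribution $p$ consists of $M$ *blocks*. Block $i$ is the codeword of the window $(U_i,\dots,U_{i+r})$. Any leftover variables are constant and belong to no block.

This is a deterministic HMM of hidden state size $h$ and width at most $3h$. At each position it has one product node per window value. Inside a block, each sum node has one child. Between blocks, each of $2^k$ sum nodes chooses among the $2^b$ possible next windows.

For $1\le i<M$, *junction* $i$ consists of the $2\ell$ variables $\mathbf D_i$ of blocks $i$ and $i+1$. Its *state* is $S_i=(U_{i+1},\dots,U_{i+r})$, and either block determines it. A set $E$ of junctions is *spread* if its elements are pairwise at distance at least $r$. In that case $S_E=(S_i)_{i\in E}$ is uniform on $2^{k|E|}$ values under $p$.

**Definition 4.1 (Splitting and Sharing).** A partition of the variables *splits* junction $i$ if no cell contains more than $3/4$ of $\mathbf D_i$. A product node $t$ splits $i$ if $\pi_t$ does. Disjoint sets $\mathbf L,\mathbf R$ *share* $i$ if each contains at least $1/8$ of $\mathbf D_i$.

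**Lemma 4.2.**

1. If $\pi$ splits $i$, its cells can be put into two groups that each contain at least $1/4$ of $\mathbf D_i$. If the cells are assigned to $\mathbf L$ or $\mathbf R$ by independent fair coins, then $\mathbf L,\mathbf R$ share $i$ with probability at least $1/4$.
2. If $\mathbf L,\mathbf R$ share every junction in $E$, then every distribution $\mu$ on the support of $p$ satisfies $I_\mu(\mathbf L;\mathbf R)\ge H_\mu(S_E)-8|E|$.

*Proof.* (1) If some cell contains at least $1/4$ of $\mathbf D_i$, let it be the first group. Otherwise, collect cells until this fraction is first reached. By symmetry, with probability at least $1/2$, $\mathbf L$ receives at least half of the first group's part of $\mathbf D_i$. Independently, the same holds for $\mathbf R$ and the second group.

(2) For $i\in E$, each side contains at least $\ell/8$ positions of one of the two blocks. So each side leaves at most 16 values for $S_i$. Now use $I(\mathbf L;\mathbf R)\ge H(S_E)-H(S_E\mid\mathbf L)-H(S_E\mid\mathbf R)$. ∎

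### 4.2 Mixtures That Break Many Junctions

A distribution *breaks* a set $E$ of junctions if the cells of some partition are mutually independent under it, and this partition splits every junction in $E$. Put $\beta=2^{32-k}$.

**Lemma 4.3.** Let $q$ be a mixture of at most $Q$ distributions, each of which breaks some spread set of $c$ junctions. Then $\mathrm{ov}(p,q)\le2(Q\beta^c)^{1/6}$.

The sets and the partitions may differ between components. The idea is that a component can put substantial mass on the support of $p$ only by concentrating on a few values of the states that it breaks.

*Proof.* Let $\mathcal C$ be the support of $p$, and fix $\theta>0$. Consider a component $\rho$ with junction set $E$ and partition $\pi$. Call $\mathbf x\in\mathcal C$ *heavy* for $\rho$ if
$$\rho\{\mathbf x'\in\mathcal C:S_E(\mathbf x')=S_E(\mathbf x)\}>\theta.$$
The heavy points account for at most $1/\theta$ values of $S_E$. Their probability under $p$ is therefore at most $2^{-kc}/\theta$.

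Let $\gamma$ be the mass that $\rho$ gives to the other points of $\mathcal C$. If $\gamma>0$, let $\mu$ be $\rho$ conditioned on those points. Then
$$\mathrm{KL}(\mu\|\rho)=\log(1/\gamma),\qquad H_\mu(S_E)\ge\log(\gamma/\theta).$$
Assign the cells of $\pi$ randomly to $\mathbf L$ and $\mathbf R$, and let $E'\subseteq E$ be the set of shared junctions. The two sides are independent under $\rho$, so Lemma 4.2 gives
$$\log(1/\gamma)\ge I_\mu(\mathbf L;\mathbf R)\ge H_\mu(S_{E'})-8c.$$
By the chain rule, $H_\mu(S_{E'})\ge\sum_{i\in E'}H_\mu(S_i\mid S_{E\cap[1,i-1]})$. Each $i\in E$ lies in $E'$ with probability at least $1/4$. Hence $\mathbb E\,H_\mu(S_{E'})\ge H_\mu(S_E)/4$, which is Shearer's inequality (Chung et al., 1986). Taking expectations yields
$$\log(1/\gamma)\ge\tfrac14\log(\gamma/\theta)-8c,\qquad\text{that is,}\qquad\gamma\le(2^{32c}\theta)^{1/5}.$$

Let $\mathcal H$ be the set of points that are heavy for some component. Then
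$$\mathrm{ov}(p,q)\le p(\mathcal H)+q(\mathcal C\setminus\mathcal H)\le Q2^{-kc}/\theta+(2^{32c}\theta)^{1/5}.$$
Choose $\theta$ so that $2^{32c}\theta=(Q\beta^c)^{5/6}$. ∎

### 4.3 Shallow PCs as Mixtures

A shallow tree cannot cover a long interval while splitting only a few distant junctions at each node. The next lemma, proved in Appendix A.2, is where the functions $F_j$ enter.

**Lemma 4.4.** Let $J$ be an interval of more than $5jrF_j(d)$ junctions. Every induced tree of product depth at most $d$ has a product node that splits a spread set of $j+1$ junctions in $J$.

We apply this lemma to many intervals at once. Put
$$\Lambda=6(j+1)rF_j(d),\qquad m=\lfloor(M-1)/\Lambda\rfloor.$$
Take $m$ consecutive intervals of $\Lambda$ junctions, and keep the first $5jrF_j(d)+1$ junctions of each. We call the resulting intervals $J_1,\dots,J_m$ *segments*. At least $5r$ junctions lie between any two segments, so the variables of different segments are mutually independent under $p$.

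A product node is *$\sigma$-good* if it splits a spread set of $j+1$ junctions in $J_\sigma$. This property depends only on the node, and not on the induced tree that contains it.

**Theorem 4.5 (Direct Product).** Let $s\ge m\ge1$. Every PC $q$ of product depth at most $d$ with at most $s$ product nodes satisfies
$$\mathrm{ov}(p,q)\le2\left(\frac{es}{m}\,\beta^{j+1}\right)^{m/6}.$$

*Proof.* Fix a total order on the product nodes. For an induced tree $T$, let $G(T)$ consist of the first $\sigma$-good node of $T$ for each $\sigma$. These nodes exist by Lemma 4.4. Since $|G(T)|\le m$, at most $(es/m)^m$ sets occur. Group the induced trees accordingly:
$$q=\sum_Gq_G,\qquad q_G=\sum_{T:\,G(T)=G}\lambda_T\rho_T.$$

Fix a set $G$ with $q_G\ne0$, and let $t_\sigma$ be its first $\sigma$-good node. Then $G(T)=G$ holds exactly when $T$ contains all of $G$ and, for every $\sigma$, avoids all $\sigma$-good nodes that precede $t_\sigma$. So the group is defined by requiring some nodes and forbidding others.

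Now fix $t\in G$. An induced tree containing $t$ consists of a part outside $t$ and one subtree for each child of $t$. These parts can be chosen independently, and $\lambda_T\rho_T$ factors over them. The scope of any other product node determines the only part in which it can occur. Each requirement or prohibition therefore constrains a single part. It follows that $q_G$ factors over the cells of $\pi_t$.

After normalization, $q_G$ thus has independent cells for each $\pi_t$ with $t\in G$. The same holds for the common refinement of these partitions, because marginalizing to a cell of one partition preserves the factorization over the others. The refinement splits every junction that some $t\in G$ splits. So normalized $q_G$ breaks a spread set of $(j+1)m$ junctions, and Lemma 4.3 gives the bound. ∎

## 5 THE SIZE–DEPTH–ERROR TRADE-OFF

### 5.1 Optimal Error Rates

For a class of sources, define
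$$\mathrm{err}(n,w,d,s)=\sup_p\,\inf_q\,\frac1n\mathrm{KL}(p\|q).$$
Here $p$ ranges over sources in the class with $n$ variables and width at most $w$, and $q$ ranges over all PCs of size at most $s$ and product depth at most $d$.

**Theorem 5.1.** Fix an integer $j\ge0$ and $0<\delta<1/2$. There is a constant $C$ such that the following holds whenever $d\ge1$ and
$$w\ge C,\qquad F_j(d)\le w^{\delta/4},\qquad n\ge CF_j(d)\log w,\qquad nw^{j+\delta}\le s\le nw^{j+1-\delta}.$$

- **(a)** For HMMs, $\mathrm{err}=\Theta(\log w/F_j(d))$.
- **(b)** For HMMs over binary variables, $\mathrm{err}=\Theta(1/F_j(d))$.
- **(c)** For sources on arbitrary vtrees, $\mathrm{err}=\Theta(\log w/F_j(d))$ if $j\le2$. If $j\ge3$, it lies between $\Omega((j-1)^{-d}\log w)$ and $O(2^{-c_0d}\log w)$.

All constants depend only on $j$ and $\delta$.

*Proof.* The upper bounds are Proposition 3.2. For the lower bounds, take the HMM of Section 4.1 with $r=\lceil4(j+1)/\delta\rceil$ and the largest $b$ such that $3h\le w$. Then $2^k=\Omega(w^{r/(r+1)})$, and so
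$$(j+1)k\ge(j+1-\delta/4)\log w-O(1).\tag{2}$$
The assumption on $n$ gives $m\ge1$ and $m=\Theta(n/(\ell F_j(d)))$. Since $\ell=O(\log w)$ and $F_j(d)\le w^{\delta/4}$, for large $w$ we have
$$1\le s/m\le w^{j+1-\delta/2}.\tag{3}$$
Thus $es\beta^{j+1}/m=O(w^{-\delta/4})\le w^{-\delta/5}$, and Theorem 4.5 gives
$$\mathrm{ov}(p,q)\le2w^{-\delta m/30}.\tag{4}$$
By (1), $\mathrm{KL}(p\|q)=\Omega(m\log w)=\Omega(n\log w/(\ell F_j(d)))$. The identity code has $\ell=1$, which proves (a) and (c). The binary code has $\ell=\Theta(\log w)$, which proves (b). ∎

**Remark 5.2.** Inequality (4) says that the total variation distance is exponentially close to one. By (1), it also gives the same lower bounds for $\mathrm{KL}(q\|p)$.

**Remark 5.3.** Some upper limit on $d$ is necessary. For an HMM, compute the matrices of runs of about $d/2$ layers at quadratic cost, and spend the remaining depth on balanced products of these matrices. This has size $O(nw^2+nw^3/d)$ and error $2^{-\Omega(d)}\log w$ per variable. So the rate $1/d^2$ fails at size $nw^{3-\delta}$ once $d$ is much larger than $w^\delta$.

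### 5.2 Optimality of Cubic Depth Reduction

Taking $b=1$ in the construction removes the slack in the exponent.

**Corollary 5.4.** There is an absolute constant $C$ with the following property. For every power of two $h\ge C$ and every $n\ge C\log^2h$, there is a deterministic HMM $p$ over $n$ binary variables, with hidden state size $h$ and size at most $3nh$, such that every PC $q$ of product depth $d\le\sqrt{n/C}/\log h$ with $\mathrm{TV}(p,q)\le1-\eta$ has size
$$\Omega\!\left(\frac{\eta^6\,nh^3}{d^2\log^2h}\right).$$

*Proof.* Use the binary code with $b=1$, $r=\log h-1$ and $j=2$. Then $\beta=2^{33}/h$, $m\ge1$, and $m=\Theta(n/(d^2\log^2h))$. The size $s$ of $q$ is at least $n\ge m$. Theorem 4.5 gives $es\beta^3/m\ge(\eta/2)^{6/m}\ge(\eta/2)^6$. ∎

For $d=O(\log n)$, large $h$ and $n\ge\log^3h$, this matches the bound of Zhang et al. (2025) up to a factor $O(\log^2n\log^2h)$. It holds for a sparse, deterministic source, an unstructured output, and any fixed total variation error below one.

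### 5.3 Negative Weights

A *signed circuit* is defined like a PC, but with arbitrary real weights and leaf functions. Its output must still be a distribution. It is *structured* if every product node decomposes according to one vtree, which may have any fan-in. Squared structured circuits (Loconte et al., 2024) are examples, with size measured after squaring.

**Theorem 5.5.** For $j\in\{0,1\}$, the lower bounds on $\mathrm{KL}(p\|q)$ in Theorem 5.1 hold, under the same assumptions, when $q$ ranges over structured signed circuits.

The proof, in Appendix A.3, replaces the mixture argument by a rank argument.

The theorem cannot be extended to $j=2$ for every $\delta$. Let $\omega$ be the exponent of matrix multiplication, so that $\omega<3$ (Strassen, 1969). Two $w\times w$ matrices can be multiplied by a signed circuit with $O(w^{\omega+\varepsilon})$ edges and one product layer. Using this circuit in Proposition 3.2(a) gives error $O(2^{-d}\log w)$ per variable at size $O(nw^{\omega+\varepsilon})$. So for HMMs at size $nw^\alpha$ with $\omega<\alpha<3$, negative weights improve the error from inverse quadratic to exponentially small in the depth.

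## 6 RELATED WORK

Depth reduction with polynomial overhead goes back to Valiant et al. (1983), and was adapted to multilinear circuits by Raz and Yehudayoff (2008). Martens and Medabalimi (2014) and Yin and Zhao (2024) study depth restrictions for exact representations by PCs.

The closest lower bounds concern exact monotone computation. Snir (1991) showed that applying a sequence of matrices to a vector in sublinear depth costs cubic size per matrix, where quadratic size suffices sequentially. Bhargav et al. (2025) characterize the monotone complexity of homomorphism polynomials at bounded product depth through tree decompositions of bounded height. Bodlaender and Hagerup (1998) determined the trade-off between the width and the diameter of tree decompositions. They found linear, square-root and logarithmic regimes, with thresholds near twice and three times the original width. Lemma 4.4 is a version of this phenomenon for our setting, and the use of induced trees in lower bounds follows Jerrum and Snir (1982). What we add is the error forced below each threshold, through Lemma 4.3 and Theorem 4.5.

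Size lower bounds for approximate circuits without a depth constraint appear in de Colnet and Mengel (2020) and Leland and Choi (2025). Le (2026) obtains matching KL bounds for noisy-loop models, where independent tiles give the upper bound. Sharan et al. (2018) show that the last $L$ observations predict an $h$-state HMM with average KL error at most $(\log h)/L$. Lemma 3.1 uses the same standard bound on the information crossing a cut.

## 7 DISCUSSION

Within the range of Theorem 5.1, we have determined the worst-case error of approximate depth reduction for HMMs. Cutting the model into independent pieces and restructuring each piece exactly is optimal up to a constant factor. Neither unstructured circuits nor retrained parameters improve this rate.

The results are asymptotic and worst-case, and we have not optimized the constants. Learned models that forget quickly may be much easier to approximate. Three questions remain open: the exact exponential rate for general vtrees when $\alpha>3$, the rate for structured signed circuits when $2\le\alpha\le\omega$, and the error rates for unstructured signed circuits.

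# Supplementary Materials

## A ADDITIONAL PROOFS

### A.1 Proof of Proposition 3.2(c)

**Cutting the vtree.** For $L\ge1$, at most $2n/L$ cuts divide the inner nodes of a vtree into connected pieces of at most $L$ nodes. Indeed, while more than $L$ inner nodes remain, take a lowest node whose remaining subtree has more than $L$ of them. One of its children has a subtree with between $L/2$ and $L$ remaining inner nodes. Cut off that subtree. Each variable stays with its parent.

The marginal of a piece is again a source of width at most $w$. To obtain it, replace each subtree cut off below the piece by a dummy variable with one value. Then mix the top product nodes according to the marginal of their latent variable. The dummy leaves equal 1 and can be removed from the final circuit. Each piece has at most $L+1$ variables, and the pieces have $O(n)$ variables in total.

By Lemma 3.1, it now suffices to represent each piece exactly. For $j=1$, keep its circuit and take $L=\Theta(d)$. For cubic size, apply the depth reduction of Zhang et al. (2025) and take $L=2^{\Theta(d)}$. For $j=2$, take $L=\Theta(d^2)$ and use the following claim.

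**Claim.** A source with $n'$ variables and width $w$ has an equivalent PC of size $O(n'w^2)$ and depth $O(\sqrt{n'})$.

*Proof.* Divide its inner vtree nodes as above into pieces of at most $\lceil\sqrt{n'}\rceil$ nodes. Mark the top node of each piece, and all lowest common ancestors of these nodes. This marks $O(\sqrt{n'})$ nodes, including the root. Each component of unmarked nodes has size $O(\sqrt{n'})$. It has at most one marked node directly below it, since the lowest common ancestor of two such nodes would lie in the component.

Let $u_v$ be the vector of the at most $w$ sum or leaf nodes with scope $\mathbf X_v$. Consider an unmarked component with top node $v$. If no marked node lies below it, keep the original circuit for $u_v$. Otherwise, let $y$ be the marked node directly below it. Then $u_v=Au_y$ for a matrix $A$ of functions of $\mathbf X_v\setminus\mathbf X_y$. Compute each column of $A$ with a copy of the component's layers, replacing $u_y$ by a unit vector.

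All components are handled in parallel, in total size $O(n'w^2)$ and depth $O(\sqrt{n'})$. Finally, evaluate the marked nodes bottom-up using their original layers and the products $Au_y$. Each marked node adds $O(w^2)$ edges and constant depth. ∎

### A.2 Proof of Lemma 4.4

Suppress the sum nodes of the induced tree. This leaves a tree $T$ whose leaves are the variables, with at most $d$ inner nodes on any root-to-leaf path. The nonempty cells of $\pi_t$ are the variable sets of the components of $T-t$. Let $P_i$ be the set of inner nodes that split junction $i$.

**Each $P_i$ is connected.** Let $t$ lie strictly between $t_1,t_2\in P_i$. Every component of $T-t$ misses $t_1$ or $t_2$. It is therefore contained in a component of $T-t_1$ or of $T-t_2$. Hence $t\in P_i$.

**Each $P_i$ is nonempty, and consecutive sets intersect.** For a block, take the deepest inner node whose scope contains more than half of it. If $\ell\ge2$, each cell of this node contains at most half of the block. If $\ell=1$, the block is a cell by itself. In both cases, the node splits every junction that contains the block.

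This proves the lemma for $j=0$. Now let $j\ge1$, and suppose that no node splits a spread set of $j+1$ junctions in $J$. A greedy scan from the left then covers the junctions of $J$ split by any one node with at most $j$ intervals of length $r$. Call these intervals the *patches* of the node. We will cover all of $J$ with at most $5jF_j(d)$ patches, contradicting $|J|>5jrF_j(d)$.

**The recursion.** A *task* is a pair $(t,K)$ of an inner node and a nonempty interval $K\subseteq J$ such that:

1. $P_i$ lies in the subtree of $t$ for all $i\in K$;
2. $t\in P_i$ for each $i\in J\setminus K$ adjacent to $K$.

The first task is $(\text{root},J)$. Given a task $(t,K)$, let $B=\{i\in J:t\in P_i\}$. Consider each maximal interval $K'$ of $K\setminus B$ that is not covered by the patches of $t$. The set $\bigcup_{i\in K'}P_i$ is connected and avoids $t$, so it lies in the subtree of one inner child $t'$ of $t$. If $i\in J\setminus K'$ is adjacent to $K'$, then $i\in B$. So $P_i$ contains $t$ and meets the subtree of $t'$, and hence contains $t'$. Thus $(t',K')$ is a task, which we place in the next generation.

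There are at most $d$ generations. Every junction of $J$ lies in a patch of the last task that contains it.

**Counting tasks.** Removing $j$ patches from $K$ leaves at most $j+1$ intervals, so a task creates at most $j+1$ new tasks. If $K$ contains neither end of $J$, both of its neighbours are covered by patches, and it creates at most $j-1$. The intervals in one generation are disjoint, so at most two of them contain an end of $J$. The number $N_a$ of tasks in generation $a$ therefore satisfies
$$N_1=1,\qquad N_{a+1}\le(j-1)N_a+4.$$
This gives $N_a\le4$ for $j=1$, $N_a\le4a$ for $j=2$, and $N_a+4\le5(j-1)^{a-1}$ for $j\ge3$. In each case $\sum_{a\le d}N_a\le5F_j(d)$. Each task contributes at most $j$ patches, as required. ∎

### A.3 Proof of Theorem 5.5

**A rank inequality.** Let $p',q'$ be distributions on $(\mathbf L,\mathbf R)$, and suppose that the matrix $q'(x,y)$ has rank at most $N$. We claim that
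$$2\,\mathrm{KL}(p'\|q')\ge I_{p'}(\mathbf L;\mathbf R)-\log N.\tag{5}$$
We may assume the divergence is finite, and discard zero rows and columns of $q'$. By Cauchy–Schwarz, the matrix $q'(x,y)/\sqrt{q'(x)q'(y)}$ has operator norm at most one. This gives the standard bound of $N$ on its squared Frobenius norm. By Jensen's inequality,
$$\log N\ge\mathbb E_{p'}\log\frac{q'(x,y)^2}{q'(x)q'(y)p'(x,y)}.$$
The right side equals $I_{p'}(\mathbf L;\mathbf R)-2\,\mathrm{KL}(p'\|q')$ plus the KL divergences of the two marginals. This proves (5).

**Choosing cuts.** Use the HMM and the segments from the proof of Theorem 5.1. The proof of Lemma 4.4 uses only the shape of the tree, so it applies to the vtree of $q$. Assign each segment $J_\sigma$ to a $\sigma$-good vtree node.

Suppose that node $t$ receives $g_t\ge1$ segments. In each of them, fix a spread set of $j+1$ junctions split by $t$. We claim that some bipartition of the cells of $\pi_t$ shares $c_t$ of these junctions, where
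$$c_t\ge\max\{j+1,\ g_t/4\}.$$
By Lemma 4.2, a random bipartition shares at least $g_t/4$ of them in expectation, and any single junction can be shared. It remains to show that any two split junctions $i,i'$ can be shared together.

Take their groupings $(\mathbf A_1,\mathbf A_2)$ and $(\mathbf B_1,\mathbf B_2)$ from Lemma 4.2. If either grouping shares both junctions, we are done. Otherwise, after renaming, $\mathbf A_1$ contains more than $7/8$ of $\mathbf D_{i'}$, and $\mathbf B_1$ contains more than $7/8$ of $\mathbf D_i$. Then $\mathbf A_1\cap\mathbf B_1$ contains more than $1/8$ of each junction, and its complement contains at least $1/4$ of each. This proves the claim.

**Adding the errors.** Let $s_t$ be the number of product nodes at $t$. Then $q$ has rank at most $s_t$ across any bipartition of the cells of $\pi_t$. Conditioning and marginalization do not increase this rank.

Let $\mathbf Y_t$ be the variables of the segments assigned to $t$. These sets are mutually independent under $p$. Order the nodes $t$ arbitrarily. Data processing, the chain rule, (5) and Lemma 4.2 give
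$$\mathrm{KL}(p\|q)\ge\sum_t\mathbb E_p\,\mathrm{KL}\big(p(\mathbf Y_t)\,\|\,q(\mathbf Y_t\mid\mathbf Y_{<t})\big)\ge\frac12\sum_t\big(c_t(k-8)-\log s_t\big).$$
Since $\log x\le x$, we have $\log s_t\le\log(s/m)+s_tm/s$, and the last terms sum to at most $m$. Since $c_t\ge j+1$, inequalities (2) and (3) give
$$c_t(k-8)-\log(s/m)\ge\frac{c_t}{j+1}\Big(\frac\delta4\log w-O(1)\Big).$$
Finally, $\sum_tc_t\ge m/4$. For large $w$ it follows that $\mathrm{KL}(p\|q)=\Omega(m\log w)$, which is the bound used in Theorem 5.1. ∎
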